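\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{All Derivatives of a Multilinear Polynomial with a Polynomial-Length
Program in $2^n(\log n)^{O(1)}$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilinear polynomial (MP) in $n$ variables has $2^n$ mixed derivatives.
If it is computed by an arithmetic program of length $L\ge n$, evaluation and
interpolation give all of them in $O(2^nL)$ operations. We show that, in
characteristic zero, the factor $L$ can be removed almost completely. If
$L\le n^c$, then $O_c(2^n\log^C n)$ operations suffice, where $C$ is an absolute
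constant. This is optimal in the worst case up to the logarithmic factor. Only
the result of the program has to be multilinear: its intermediate values may be
arbitrary rational functions. The same cost per derivative is reached for the
derivatives up to any order $l\ge l_0(c)$. For arbitrary $L\ge n$ we obtain the
bounds $O_\varepsilon(2^nL^\varepsilon+2^{(1-\delta)n}L)$, with
$\delta=\delta(\varepsilon)>0$, and $O(2^{0.84n}L)+2^{O(n)}$. In the last bound
$0.84$ cannot be lowered below $1/2$, and multilinearity cannot be dropped,
unless sums of polynomial-size branching programs over $\{0,1\}^N$ can be
computed in $2^{(1-\Omega(1))N}$ operations.
\end{abstract}

\tableofcontents

\section{Introduction}

An MP is a function
\begin{equation}\label{eq:MP}
 a(x)=\sum_{S\subseteq[n]} r_S\,x^S,\qquad x^S=\prod_{i\in S}x_i,\qquad
 [n]=\{1,\dots,n\}.
\end{equation}
It has one mixed derivative $\partial_Sa$ for every $S\subseteq[n]$. For $n=2$
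these are $a$ itself, $r_1+r_{12}x_2$, $r_2+r_{12}x_1$ and $r_{12}$.

Aronov \cite{Aronov} studied the cost of computing all of them, motivated by
transfer functions of linear circuits, whose numerators and denominators are MPs
in the circuit parameters. His algorithm $FMPD$ starts from the table of all
$r_S$. Its main step is Yates's transform \cite{Yates}, which takes $n2^{n-1}$
additions. No algorithm for that step that uses additions alone needs fewer
\cite{Kennes,Aronov}.

An MP usually comes to us as a short program, for instance a determinant or a
dynamic program, and the table has to be produced first. If the program has
length $L$, one can run it at $2^n$ points and interpolate. This costs $L$
operations per derivative, which is normally far more than the transform.

The other general methods known to us also have a cost per derivative
proportional to $L$. This applies to propagating univariate Taylor series
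\cite{GW,FZ} and to executing every instruction by subset convolution
\cite{BHKK07,Tomar}. The reverse mode of differentiation \cite{BS,GW} returns $n$
derivatives for the price of a few runs, so it can save a factor of about $n$.
Enumeration of monomials \cite{Strozecki} calls the program polynomially many
times per monomial. Much better bounds are known for special MPs. The standard
example is $\det(A+\operatorname{diag}x)$, whose coefficients, the principal
minors of $A$, take $O(2^n)$ operations \cite{GT}.

This article shows that nearly the same bound holds for \emph{every} MP with a
program of polynomial length, over any field of characteristic zero.
\begin{itemize}
\item If $L\le n^c$, all derivatives cost $O_c(\log^Cn)$ operations each, with $C$
independent of $c$. The same holds for the derivatives of order at most $l$, for
every $l\ge l_0(c)$ (Theorem~\ref{th:poly}). Asymptotically, the whole job is
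cheaper than running $FMPD$ on a table that is supplied for free.
\item If $n\le L=2^{o(n)}$, the cost is $L^{o(1)}$ per derivative
(Theorem~\ref{th:any}). If $L\ge2^{Kn}$ for a suitable constant $K$, all $2^n$
derivatives cost $O(2^{0.84n})$ runs of the program (Theorem~\ref{th:long}).
\item For such long programs, an exponent below $1/2$, or any exponent below $1$
without multilinearity, would beat exhaustive summation of branching programs
(Theorem~\ref{th:limit}).
\end{itemize}
The bounds count exact arithmetic operations in a straight-line program. They do
not count the work of constructing it, and their constants are far too large for
practical use. They give no improvement over $FMPD$ for an MP given only by its
table.

The main idea is that an MP has no coefficients of intrinsically high order.
Replacing some variables by their reciprocals turns any prescribed coefficient
into the constant term, and its neighbours in the cube into coefficients of low
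order. The coefficients of order $k$ can be assembled from Taylor expansions of
order $k/2$, so one run of the program serves many of them. The assembly is a thin
matrix product.

Several ingredients are borrowed. The passage from order $k/2$ to order $k$ is
Wigner's $2n+1$ rule of perturbation theory, in the Lagrangian form of \cite{HJ}.
The resulting splitting into factors of degree at most $2k/3$ is akin to Hyafil's
\cite{Hyafil}. Williams \cite{WilliamsACC} used Coppersmith's thin matrix product
\cite{Copp} to tabulate constant-depth Boolean circuits. Covering the cube by
balls in order to halve degrees appears in communication protocols of Ambainis
\cite{Ambainis}. We have not found these tools applied to the expansion of
unrestricted programs for MPs.

\section{Algorithm for Derivatives Calculation from a Program}

Let $\K$ be a field of characteristic zero. A \emph{program} is a sequence of
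instructions $v_j=v'\circ v''$ with $\circ\in\{+,-,\times,/\}$. The operands are
inputs, constants from $\K$, or earlier results. Results are rational functions of
the inputs, and no divisor may be the zero function. The \emph{length} is the
number of instructions.

Besides $x$, a program may have further inputs $y$, called \emph{parameters}, such
as the frequency in a circuit. Put $\F=\K(y)$. We assume that a program of length
at most $L$, where $L\ge n$, computes an MP \eqref{eq:MP} with $r_S\in\F$.
Operations on parameters are always counted. Logarithms are binary, $\sd$ is the
symmetric difference, and $V_l=\sum_{j\le l}\binom nj$.

\begin{lemma}\label{lem:subst}
Let $M_i=\left(\begin{smallmatrix}\alpha_i&\gamma_i\\
\beta_i&\delta_i\end{smallmatrix}\right)$, $i\in[n]$, be invertible matrices whose
entries are constants or parameters. The MP with coefficient vector
$(M_1\otimes\dots\otimes M_n)\,r$ has a program of length at most $L+6n$.
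\end{lemma}
\begin{proof}
This MP is
\[
 \prod_{i=1}^n(\alpha_i+\beta_it_i)\cdot
 a\Bigl(\frac{\gamma_1+\delta_1t_1}{\alpha_1+\beta_1t_1},\dots,
        \frac{\gamma_n+\delta_nt_n}{\alpha_n+\beta_nt_n}\Bigr).
\]
The substitution is an isomorphism of fields $\F(x)\to\F(t)$, so no divisor
becomes zero.
\end{proof}

The derivatives at a point $\xi$ are the coefficients of
$a(\xi+t)=\sum_S\partial_Sa(\xi)\,t^S$. This is the case
$M_i=\left(\begin{smallmatrix}1&\xi_i\\0&1\end{smallmatrix}\right)$, with $\xi$
added to the parameters. Since $L+6n\le7L$, it is enough to compute the
\emph{coefficients} $r_S$ of an MP from its program.

The coefficients are computed in groups. Fix integers $k,q\ge2$ with $2kq\le n$.

\begin{definition}
Let $Z\subseteq[n]$, and let $B_1,\dots,B_k\subseteq[n]$ be pairwise disjoint sets
of size $q$. The \emph{cell} with centre $Z$ and blocks $B_1,\dots,B_k$ consists of
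the $q^k$ sets
\[
 Z\sd\{i_1,\dots,i_k\},\qquad i_1\in B_1,\ \dots,\ i_k\in B_k .
\]
\end{definition}

Cover the required sets $S$ by cells, and treat each cell in three steps:
\begin{enumerate}
\item Move the centre of the cell to the constant term.
\item Run the program forwards and backwards on Taylor expansions of order
$\lfloor k/2\rfloor$.
\item Assemble the coefficients of the cell by matrix products.
\end{enumerate}

\paragraph{Step 1.}
Put
\begin{equation}\label{eq:flip}
 a_Z(t)=\sum_S r_S\,t^{S\sd Z}.
\end{equation}
The coefficient of $t_{i_1}\cdots t_{i_k}$ in $a_Z$ is
$r_{Z\sd\{i_1,\dots,i_k\}}$. Call a program \emph{regular} if each of its divisors
is defined at $t=0$ and takes a nonzero value in $\F$ there.

\begin{lemma}\label{lem:regular}
The MP $a_Z$ has a regular program of length $s=O(nL)$. In particular, any single
coefficient $r_Z=a_Z(0)$ takes $O(nL)$ operations.
\end{lemma}
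\begin{proof}
Apply Lemma~\ref{lem:subst} with
$M_i=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for $i\in Z$ and
the identity matrix otherwise. This gives a program of length $O(L)$ for $a_Z$,
which need not be regular.

Let $\Delta\in\F[t]$ be the product of the numerators and denominators of its
divisors. The polynomial $\prod_{j=1}^{n+1}\Delta(jt)$ is nonzero and $\K$ is
infinite. Hence there is $p\in\K^n$ with $\Delta(jp)\ne0$ for $j=1,\dots,n+1$.
The degree of $a_Z$ is at most $n$, so its difference of order $n+1$ in the
direction $p$ vanishes:
\[
 a_Z(t)=\sum_{j=1}^{n+1}(-1)^{j+1}\binom{n+1}{j}\,a_Z(t+jp).
\]
Compute each term on the right by its own copy of the program. Every copy is
regular.
\end{proof}

Multilinearity is used only in Lemmas~\ref{lem:subst} and~\ref{lem:regular}.

\paragraph{Step 2.}
Let $R$ be a quotient of $\F[t]$ by a proper monomial ideal that contains all
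monomials of degree greater than $k$. An element of $R$ with nonzero constant term
is invertible, so a regular program can be executed in $R$. Put
$h=\lfloor k/2\rfloor$, and let $J\subseteq R$ be spanned by the monomials of
degree greater than $h$. Since $2h+2>k$, we have $J^2=0$.

\begin{lemma}\label{lem:half}
The result in $R$ of a regular program of length $s$ can be written as
\begin{equation}\label{eq:triple}
 \sum_{j=1}^{2s+1}\alpha_j\beta_j\gamma_j,
\end{equation}
where all factors have degree at most $h$. The factors are computed by $O(s)$
arithmetic operations in $R/J$.
\end{lemma}
\begin{proof}
Let $v=(v_1,\dots,v_s)\in R^s$ be the exact results, the output being $v_s$. Give
the instruction $v_j=v'\circ v''$ the residual
\[
 \rho_j=\begin{cases} v'\circ v''-v_j&\text{if }\circ\in\{+,-,\times\},\\
                      v'-v_jv''&\text{if }\circ\text{ is a division.}\end{cases}
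\]
Regard $\rho_j$ as a polynomial in $s$ unknown results, with inputs and constants
held fixed. Then $\rho(v)=0$.

The Jacobian matrix $E$ of $\rho$ at $v$ is lower triangular and has at most three
nonzero entries in each row. Its diagonal entries, $-1$ or $-v''$ for a divisor
$v''$, are invertible. So there is a row vector $\lambda\in R^s$ with
\[
 \lambda E=(0,\dots,0,-1).
\]
A forward run gives $v$ modulo $J$, and back substitution gives $\lambda$ modulo
$J$. Both take $O(s)$ operations in $R/J$.

Let $\tilde v$ and $\tilde\lambda$ be the representatives of degree at most $h$.
The entries of $\tilde v-v$ lie in $J$, and $J^2=0$. Therefore
\[
 \rho(\tilde v)=E(\tilde v-v)
\]
holds exactly in $R$, and the entries of $\rho(\tilde v)$ lie in $J$. The entries
of $\tilde\lambda-\lambda$ also lie in $J$, so
\[
 \tilde\lambda\,\rho(\tilde v)=\lambda\,\rho(\tilde v)=\lambda E(\tilde v-v)
 =v_s-\tilde v_s .
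\]
Thus $v_s=\tilde v_s+\sum_j\tilde\lambda_j\rho_j(\tilde v)$. Inputs and constants
have degree at most $1\le h$. Hence each $\tilde\lambda_j\rho_j(\tilde v)$ is a sum
of two products of three elements of degree at most $h$, some of which may be $0$
or $1$.
\end{proof}

For a cell we take
\[
 R=\F[t]\big/\bigl(t_i\ \text{for $i$ in no block},\quad
 t_it_{i'}\ \text{for $i,i'$ in the same block}\bigr),
\]
where $i=i'$ is allowed. Then $R=\bigoplus_{I\subseteq[k]}R_I$, where $R_I$ is
spanned by the $q^{|I|}$ monomials that have one variable from each block with
index in $I$. Write $\alpha^I$ for the component of $\alpha$ in $R_I$. By
\eqref{eq:flip}, the component of $a_Z$ in $R_{[k]}$ is exactly the table of the
$r_S$ over the cell. Step~2 applies Lemma~\ref{lem:half} to the program from
Step~1.

\paragraph{Step 3.}
By \eqref{eq:triple}, the required component is
\begin{equation}\label{eq:top}
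 \sum_{(I_1,I_2,I_3)}\ \sum_{j=1}^{2s+1}\alpha_j^{I_1}\beta_j^{I_2}\gamma_j^{I_3}.
\end{equation}
The outer sum is over the at most $3^k$ ordered partitions of $[k]$ into three
possibly empty sets of size at most $h$.

Fix a partition. Its largest set, say $I_1$, has size $m$ with $k/3\le m\le k/2$.
Let $X$ be the $q^m\times(2s+1)$ matrix whose $j$th column lists the coefficients
of $\alpha_j^{I_1}$. Let $Y$ be the $(2s+1)\times q^{k-m}$ matrix whose $j$th row
lists those of $\beta_j^{I_2}\gamma_j^{I_3}$. The inner sum in \eqref{eq:top} is the
matrix product $XY$. Step~3 forms this product for every partition and adds the
results.

\section{Operation Number in Derivatives Calculation from a Program}

We use two published bounds for rectangular matrix products.
\begin{itemize}
\item[(A)] There is an absolute constant $C_0$ such that an
$N\times\lceil N^{1/6}\rceil$ matrix and an $\lceil N^{1/6}\rceil\times N$ matrix,
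$N\ge2$, can be multiplied in $O(N^2\log^{C_0}N)$ operations. This is
Coppersmith's theorem \cite{Copp}, which holds up to the exponent $0.172$. See
\cite{WilliamsAPSP} for an account that counts all arithmetic operations.
\item[(B)] For every $\eta>0$ there is an integer $\kappa$ such that an
$N\times N^\kappa$ matrix and an $N^\kappa\times N$ matrix can be multiplied in
$O(N^{\kappa+1+\eta})$ operations \cite{LR}.
\end{itemize}

\begin{lemma}\label{lem:cell}
The $q^k$ coefficients of a cell take
\[
 O\bigl(q^k\,3^k(k\log q)^{C_0}\,(1+nL\,q^{-k/18})\bigr)
\]
operations, with an absolute implied constant.
\end{lemma}
\begin{proof}
Step~1 only rewrites the program, giving it length $s=O(nL)$.

In Step~2, a product in $R/J$ consists of outer products of components, one for
each pair of disjoint sets $I,I'$ with $|I|+|I'|\le h$. It costs $O(3^kq^h)$
operations. A quotient $w=u/v$ has the same cost: solve $wv=u$ in the order of
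increasing degree. So Step~2 costs $O(s\,3^kq^{k/2})$.

In Step~3, forming $Y$ costs $O(s\,q^{2k/3})$ for each partition. Put $N=q^m$, so
that $q^{k/3}\le N\le q^{k-m}$. The product $XY$ splits into at most
\[
 q^{k-2m}\bigl(1+(2s+1)\,q^{-k/18}\bigr)
\]
products of the shape in (A). Each costs $O(q^{2m}(k\log q)^{C_0})$, including the
addition of its result to the table. Multiplying by the $3^k$ partitions gives the
stated bound, which also covers the costs of Step~2 and of the matrices $Y$.
\end{proof}

The number of cells is bounded by a standard covering argument.

\begin{lemma}\label{lem:cover}
Let a finite group act transitively on a set of $D$ elements. For any subset of
$Q\ge1$ elements, at most $(2+\ln Q)D/Q$ of its translates cover the set.
\end{lemma}
\begin{proof}
Take $\lceil(D/Q)\ln Q\rceil$ independent random translates. Each element stays
uncovered with probability at most $1/Q$, so some choice leaves at most $D/Q$
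elements. Cover each of them by one more translate.
\end{proof}

\begin{theorem}\label{th:general}
Let an MP in $n$ variables over a field of characteristic zero have a program of
length at most $L$, where $L\ge n$. Let $k,q\ge2$, $2kq\le n$ and $k\le l\le n-k$.
Then all its mixed derivatives of order $l$ can be computed in
\begin{equation}\label{eq:general}
 O\Bigl(\binom nl\,3^k(k\log q)^{C}\,\bigl(1+nL\,q^{-k/18}\bigr)\Bigr)
\end{equation}
operations. Here $C=C_0+1$ and the implied constant are absolute.
\end{theorem}
\begin{proof}
If $l\le n/2$, take a centre of size $l-k$ and $k$ blocks outside it. If $l>n/2$,
take a centre of size $l+k$ and $k$ blocks inside it. Both choices are possible
because $kq\le n/2$. In both cases the cell consists of $q^k$ sets of size $l$.

Permutations of $[n]$ map cells to cells and act transitively on the sets of size
$l$. By Lemma~\ref{lem:cover}, $O\bigl(\binom nlq^{-k}k\log q\bigr)$ cells cover
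these sets. Apply Lemma~\ref{lem:cell} to each cell.
\end{proof}

The covering depends only on $n,l,k,q$. For programs of polynomial length a
constant $k$ suffices, which gives the main result.

\begin{theorem}\label{th:poly}
For every $c\ge1$ there is $l_0$ with the following property. Let an MP in $n\ge2$
variables over a field of characteristic zero have a program of length at most
$n^c$. Then for $l_0\le l\le n$ its $V_l$ mixed derivatives of order at most $l$ can
be computed in $O_c(V_l\log^Cn)$ operations. All $2^n$ derivatives take
\[
 O_c(2^n\log^Cn)
\]
operations. The constant $C$ does not depend on $c$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large in terms of $c$. Put $L=n^c$,
$k=\lceil18(c+1)\rceil$ and $q=\lfloor n/(2k)\rfloor$. Then
$nL\,q^{-k/18}\le(n/q)^{c+1}=O_c(1)$. By Theorem~\ref{th:general}, the derivatives of
orders $k,\dots,n-k$ cost $O_c(\log^Cn)$ each.

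There are $O_c(n^{k-1})$ derivatives of the other orders. Computed one at a time by
Lemma~\ref{lem:regular}, they cost $O_c(n^{k+c})$ together. This is $O_c(V_l)$ for
$l\ge l_0=\lceil k+c\rceil$.
\end{proof}

The bound is optimal up to the factor $\log^Cn$. Indeed, the $V_l$ derivatives of
$x_1\cdots x_n$ are distinct, and at most $n+1$ of them are inputs or constants. They
need at least $V_l-n-1$ operations.

For longer programs we keep $q$ constant and let $k$ grow.

\begin{theorem}\label{th:any}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. If an MP
in $n$ variables over a field of characteristic zero has a program of length at most
$L$, where $L\ge n$, then all its derivatives can be computed in
\[
 O_\varepsilon\bigl(2^nL^\varepsilon+2^{(1-\delta)n}L\bigr)
\]
operations. In particular, $2^nL^{o(1)}$ operations suffice when $L=2^{o(n)}$.
\end{theorem}
\begin{proof}
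Assume $\varepsilon\le1$. For bounded $n$ use Lemma~\ref{lem:regular}. For large $n$
put
\[
 q=\lceil4^{36/\varepsilon}\rceil,\qquad k^*=\lceil18\log_q(nL)\rceil,\qquad
 k=\min\bigl(k^*,\lfloor n/(2q)\rfloor\bigr).
\]
Then $k\ge2$, $3^k(k\log q)^C=O_\varepsilon(4^k)$, and
$4^k\le4(nL)^{\varepsilon/2}\le4L^\varepsilon$. Summing \eqref{eq:general} over
$k\le l\le n-k$ gives
\[
 O_\varepsilon\bigl(2^n4^k(1+nL\,q^{-k/18})\bigr).
\]
If $k=k^*$, the last factor is at most $2$, and the sum is
$O_\varepsilon(2^nL^\varepsilon)$. Otherwise $k=\lfloor n/(2q)\rfloor$. Since
$q^{1/18}\ge16$, we then have
\[
 4^k\,nL\,q^{-k/18}\le nL\,4^{-k}\le4nL\,2^{-n/q}.
\]
The remaining derivatives number at most $2V_k\le2^{n/2+1}$ and cost $O(nL)$ each.
So $\delta=1/(2q)$ works.
\end{proof}

For very long programs the matrix products can be made cheap by (B) instead of (A).
Whole Hamming balls can then replace the cells.

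\begin{theorem}\label{th:long}
There is an absolute constant $K$ with the following property. If an MP in $n$
variables over a field of characteristic zero has a program of length at most $L$,
where $L\ge n$, then all its derivatives can be computed in
$O(2^{0.84n}L+2^{Kn})$ operations.
\end{theorem}
\begin{proof}
Assume $n\ge8$. Let $R^{(d)}$ be the quotient of $\F[t]$ by all $t_i^2$ and all
monomials of degree greater than $d$. A product in $R^{(d)}$ is a subset convolution
on the sets of size at most $d$, and takes $n^{O(1)}V_d$ operations
\cite{BHKK07,BHKK10}. A division reduces to $O(n)$ products by the geometric series.

Put $k=\lfloor n/4\rfloor$ and $N=V_{\lfloor2k/3\rfloor}$. The image of $a_Z$ in
$R^{(k)}$ lists the $r_S$ with $|S\sd Z|\le k$. Apply Lemmas~\ref{lem:regular}
and~\ref{lem:half} with $R=R^{(k)}$. Split the factors in \eqref{eq:triple} into
homogeneous parts, and discard the triples of total degree greater than $k$. In each
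remaining triple multiply the two parts of smallest degree. In $n^{O(1)}LN$
operations this gives
\[
 a_Z=\sum_{j=1}^{s'}A_jB_j\quad\text{in }R^{(k)},\qquad s'=n^{O(1)}L,
\]
with all $A_j$ and $B_j$ of degree at most $2k/3$.

One product of an $N\times s'$ matrix and an $s'\times N$ matrix gives the sums
$\sum_jA_{j,U}B_{j,W}$ for all pairs of monomials $t^U,t^W$. Another $N^2$ additions
give the image of $a_Z$. By (B), the matrix product costs
$O\bigl(N^{1+\eta}(s'+N^\kappa)\bigr)$.

Apply Lemma~\ref{lem:cover} to the translations $S\mapsto S\sd Z$. It shows that
$O(n2^n/V_k)$ balls cover all sets. With $H$ the binary entropy, we have
$V_k\ge2^{H(1/4)n}/n^{O(1)}$ and $N\le2^{H(1/6)n}$. The total cost is therefore
\[
 n^{O(1)}\,2^{(1-H(1/4)+(1+\eta)H(1/6))n}\,L+2^{O(n)}.
\]
Since $H(1/4)>0.8112$ and $H(1/6)<0.6501$, the choice $\eta=0.001$ makes the
exponent less than $0.8396$.
\end{proof}

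The table compares the numbers of operations for all $2^n$ derivatives.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Program length & Evaluation and interpolation & This article\\
\hline
$L=n^c$ & $O(2^nn^c)$ & $O_c(2^n\log^Cn)$\\
\hline
$n\le L=2^{o(n)}$ & $O(2^nL)$ & $2^nL^{o(1)}$\\
\hline
$L\ge2^{Kn}$ & $O(2^nL)$ & $O(2^{0.84n}L)$\\
\hline
\end{tabular}
\end{center}

\section{Fast Derivatives, FFT and the Role of Multilinearity}

Aronov points out that the diagram of $FMPD$ resembles that of the FFT. Like the
Fourier transform on the cube, $FMPD$ applies a Kronecker product of $2\times2$
matrices in $n$ stages. By Lemma~\ref{lem:subst}, a program absorbs any invertible
product of this kind in $6n$ instructions. So the bounds in the table also hold for
\begin{itemize}
\item the coefficients $r_S$, that is, the fully expanded symbolic form of the MP;
\item their Walsh--Hadamard transform, with
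$M_i=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$;
\item the values at all $2^n$ corners of a tolerance box $\prod_i\{x_i^-,x_i^+\}$, with
$M_i=\left(\begin{smallmatrix}1&x_i^-\\1&x_i^+\end{smallmatrix}\right)$ and
$x_i^-\ne x_i^+$.
\end{itemize}
In particular, an MP with a program of polynomial length can be evaluated at all
corners for polylogarithmically many operations per corner.

It remains to see how far Theorem~\ref{th:long} could be improved. Consider
\[
 \Sigma_{N,w}=\sum_{e\in\{0,1\}^N}
 \Bigl(\prod_{\tau=1}^{w}\prod_{i=1}^{N}Y_{\tau,i,e_i}\Bigr)_{1,1},
\]
where the $Y_{\tau,i,0}$ and $Y_{\tau,i,1}$ are $w\times w$ matrices of parameters.
With $w$ polynomial in $N$ and suitable $0/1$ matrices, this sum counts the inputs
accepted by any given branching program of polynomial size. We know of no bound
$O(2^{(1-\gamma)N})$ for it with one $\gamma>0$ for all polynomials $w$. The
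subexponential algorithms announced in 2026 for CNF formulas of fixed width (see
\cite{AfterETH}) concern a much narrower class.

\begin{theorem}\label{th:limit}
Suppose that for some $\varepsilon>0$ and $K\ge1$ one of the following holds for all
$n$ and all programs, with parameters, of length $L\ge n$.
\begin{itemize}
\item[(i)] If the program computes an MP in $x_1,\dots,x_n$, then all its derivatives
take $O(2^{(1/2-\varepsilon)n}L+2^{Kn})$ operations.
\item[(ii)] If the program computes any polynomial in $x_1,\dots,x_n$, then the single
derivative $\partial_{[n]}$ takes $O(2^{(1-\varepsilon)n}L+2^{Kn})$ operations.
\end{itemize}
Then there is $\gamma>0$ such that, for every polynomially bounded $w=w(N)$, the sum
$\Sigma_{N,w}$ has a program of length $O(2^{(1-\gamma)N})$.
\end{theorem}
\begin{proof}
We write $\Sigma_{N,w}$ as the trace of a matrix that is cheap to apply. The device of
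forcing a path to be straight by a sum of squares goes back to Behrend
\cite{Behrend}. It is used for tensors in a similar way in \cite{VC}.

Put $\mu=1/(4K+4)$, $b=\lceil\sqrt N\rceil$, $d=\lfloor\mu N/b\rfloor$, $m=bd$ and
$G=\{0,\dots,2^b-1\}$. Read $e$ as a prefix $e^0$ of $N-2m$ bits followed by pairs
$(z_1,\sigma_1),\dots,(z_d,\sigma_d)\in G^2$.

Build a layered graph with weighted edges, whose sources and sinks are both indexed by
$G^d$. An inner vertex records $e^0$, a position $p\in\mathbb Z^d$, an integer $T$ and a
matrix index $\nu\in[w]$. To \emph{apply} a matrix means to change $\nu$ to any $\nu'$
along an edge weighted by the entry $(\nu,\nu')$. All other edges have weight $1$.
\begin{enumerate}
\item The source $z$ leads to the vertices with $p=z$, $T=0$, $\nu=1$ and any $e^0$.
\item Round $\tau=1,\dots,w$ first applies the product of the matrices of that round
selected by $e^0$. Then, for $j=1,\dots,d$, it has a layer that chooses
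$\sigma_{\tau j}\in G$ with $p_j-(\tau-1)\sigma_{\tau j}\in G$. This layer applies the
product of the matrices of round $\tau$ selected by taking
$\bigl(p_j-(\tau-1)\sigma_{\tau j},\,\sigma_{\tau j}\bigr)$ as the $j$th pair. It then adds
$\sigma_{\tau j}$ to $p_j$ and $\sigma_{\tau j}^2$ to $T$.
\item For $j=1,\dots,d$, a closing layer chooses $\sigma_j\in G$ with
$p_j-w\sigma_j\in G$. It subtracts $w\sigma_j$ from $p_j$ and $w\sigma_j^2$ from $T$.
\item A vertex of the last layer with $T=0$ and $\nu=1$ leads to the sink $p$.
\end{enumerate}
Let $P_{z,z'}$ be the total weight of the paths from source $z$ to sink $z'$. On a path
from $z$ to $z$ we have $\sum_\tau\sigma_{\tau j}=w\sigma_j$ for each $j$, and so
\[
 \sum_{\tau,j}(\sigma_{\tau j}-\sigma_j)^2
 =\sum_{\tau,j}\sigma_{\tau j}^2-w\sum_j\sigma_j^2=0 .
\]
Such a path reads the same pairs $(z_j,\sigma_j)$ in every round. Conversely, every $e$
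gives such paths, one for each sequence of matrix indices from $1$ to $1$. Hence
$\operatorname{tr}P=\Sigma_{N,w}$.

A reachable vertex has $0\le p_j<(w+1)2^b$ and $|T|\le dw4^b$. The number of edges is
therefore at most
\[
 2^{N-m}\,(w+1)^d\,(2^bwN)^{O(1)}=2^{N-m+o(N)} .
\]
Each weight takes polynomially many operations. Propagating values along the edges
computes $\Phi(u,v)=\sum_{z,z'}P_{z,z'}u_zv_{z'}$ in $2^{N-m+o(N)}$ operations.

In case (i) take $n=2m$. Substitute the $2^m$ multilinear monomials in
$x_1,\dots,x_m$ for the $u_z$, and those in $x_{m+1},\dots,x_{2m}$ for the $v_{z'}$. Then
$\Phi$ becomes an MP with coefficients $P_{z,z'}$. Yates's algorithm recovers them from
its derivatives in $O(n2^n)$ operations.

In case (ii) take the least even $n$ with $\binom n{n/2}\ge2^m$, so that
$n=m+O(\log m)$. Choose distinct sets $S(z)\subseteq[n]$ of size $n/2$, and substitute
$u_z=x^{S(z)}$ and $v_z=x^{[n]\setminus S(z)}$. The result is homogeneous of degree $n$,
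and $u_zv_{z'}=x^{[n]}$ exactly when $z=z'$. Thus $\partial_{[n]}\Phi=\operatorname{tr}P$.

In both cases the trace does not depend on the point of differentiation. Replace that
point by constants that keep all divisors nonzero. The total cost is at most
$2^{N-\varepsilon m+o(N)}+2^{N/2+o(N)}$. Since $m=\mu N-o(N)$, any positive
$\gamma<\min(\varepsilon\mu,1/2)$ works.
\end{proof}

Two questions remain open. We do not know whether the factor $\log^Cn$ in
Theorem~\ref{th:poly} can be replaced by a constant, as it can for principal minors. We
also do not know the best exponent in Theorem~\ref{th:long}. It is at most $0.84$, and it
is at least $1/2$ unless the conclusion of Theorem~\ref{th:limit} holds.

\end{document}
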